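# Maximum Weighted Matching Can Be Far from Delay Optimal in Symmetric Parallel Queues with Markovian Connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Weighted Matching (MWM) minimizes delay in a system of $N$ queues and $K$ servers with i.i.d. Bernoulli arrivals, provided that the queue–server links are i.i.d. across links and across time slots. We show that independence across slots cannot be dropped, even if only approximate optimality is sought. We keep the arrivals and the law of the links within each slot, and let the links be independent, identical two-state Markov chains. For large $N$, $K=2N/3$, sparse links, a load polynomially close to capacity and a sufficiently long (polynomial) link memory, the average delay of MWM is $\Omega(N/\log N)$ times that of an explicit causal policy. That policy never looks at the queue lengths. If the links are driven by larger finite-state chains whose states the scheduler observes, the ratio can be made arbitrarily large with two queues and one server.

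## I. Introduction

Exact delay optimality is rare in wireless scheduling, and the known cases rest on symmetry. Halabian, Lambadaris and Lung [1] studied $N$ queues and $K$ servers joined by random ON/OFF links, with a matching chosen in every slot. For i.i.d. Bernoulli arrivals and links, they proved that MWM stochastically minimizes the total queue occupancy.

A fading channel, however, tends to stay in its current state. Giving each link the same memory leaves the system fully symmetric and leaves the law of every single slot unchanged. One might therefore expect MWM to remain optimal, or at least within a constant factor of optimal. We construct two examples in which it does not.

- **Two-state links (Theorem 1).** Let $N$ be a large multiple of three and $K=2N/3$. The links are independent Gilbert–Elliott chains with ON probability $100\ln N/N$ and memory $\tau\ge N^{101}$. At an arrival rate polynomially close to $2/3$, MWM holds $\Omega(N\tau/\log N)$ packets on average, while another policy holds $O(\tau)$.
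- **Finite-state links (Theorem 2).** If each link is driven by its own observed finite-state chain, no bound on the ratio in terms of $N$ and $K$ exists. This already happens for $N=2$ and $K=1$, at loads close to capacity.

The first example works as follows. Occasionally a server is left with a single connected queue, empties it, and then idles. Near capacity such idling is unaffordable. MWM keeps the queues level, so it can avoid the idling only by holding a reserve in *every* queue at *all* times. But a server loses its links one by one, and this gives a warning. A scheduler that heeds the warning can move one small reserve to the few queues that are about to need it.

For one server, the optimality of the Longest Connected Queue (LCQ) policy is due to Tassiulas and Ephremides [2]. Ganti, Modiano and Tsitsiklis [3] extended it to a bank of servers. Kittipiyakul and Javidi [4] treated a model in which a queue may use several servers at once. The closest work to ours is [5], which extends [1] to service failures and to conditionally permutation-invariant distributions. It also notes that the single-server result is open beyond the i.i.d. case.

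Several approximate results are known. Neely [6] proved order-optimal delay for max-weight scheduling with one server and memoryless ON/OFF channels. Stolyar [7] proved that MaxWeight minimizes workload in a fixed Markov-modulated system in the heavy traffic limit, under resource pooling. In our examples the system changes with the load, so there is no conflict with [7]. Qian et al. [8] studied delay rate functions for time-correlated channels when a queue may use many servers. Liu, Tan and Xu [9] showed finite-horizon suboptimality of MaxWeight for suitably shaped scheduling sets. We know of no earlier unbounded gap in average delay for the symmetric matching model of [1]. The idea of protecting a safety stock so that a server does not starve comes from threshold policies such as that of Bell and Williams [10].

Section II gives the model, and Section III collects three tools. Sections IV and V contain the two examples. Section VI concludes.

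## II. Model Description

There are $N$ queues with infinite buffers and $K$ identical servers. In slot $t$, the link between queue $n$ and server $k$ is ON if $C_{n,k}(t)=1$. The ON links form a bipartite graph $G(t)$. We write $\Gamma(\cdot)$ for neighborhoods in this graph, and call a queue *isolated* if it has no neighbor.

A policy selects a matching of $G(t)$. Let $S_n(t)=1$ if queue $n$ is matched, and $S_n(t)=0$ otherwise. The queues start empty and evolve by

$$X_n(t)=\big(X_n(t-1)-S_n(t)\big)^+ + A_n(t).$$

The arrivals $A_n(t)$ are i.i.d. Bernoulli($\lambda$) and independent of the links.

The link processes are stationary, independent and identically distributed. Within each slot, the links are therefore i.i.d. Bernoulli, as in [1].

**Definition 1.** A *two-state link* with parameters $(p,\tau)$, where $\tau$ is a positive integer, is *resampled* in each slot with probability $1/\tau$. It then takes a fresh Bernoulli($p$) value. Otherwise it keeps its value.

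This is the Gilbert–Elliott channel, and $\tau=1$ is the model of [1].

Policies are causal and may be randomized. We index the links by all integers and let a policy use their whole past. This is only a convenience, since the past before slot 1 can be simulated from the state in slot 1.

Put $\|x\|=\sum_n x_n$ and

$$\overline E[Z]=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[Z(t)].$$

The average occupancy of a policy $\pi$ is $Q^\pi=\overline E[\|X\|]$. By Little's law, its average delay is $Q^\pi/(N\lambda)$, so ratios of occupancies are ratios of delays.

## III. Background

### A. Maximum Weighted Matching

An MWM policy maximizes $\sum_n X_n(t-1)S_n(t)$ in every slot. Ties may be broken in any causal way. For $K=1$ this is LCQ.

**Lemma 1.** Let $y\ge0$ and $U=\{n:X_n(t-1)>y\}$. If some matching of $G(t)$ covers $U$, then MWM serves every queue of $U$ in slot $t$.

*Proof.* The sets of queues that can be covered by a matching are the independent sets of a transversal matroid [11]. Suppose MWM matches the set $S$ and misses $n\in U$. If $S\cup\{n\}$ is independent, it has larger weight than $S$. Otherwise it contains a unique circuit. Since $U$ is independent, this circuit has an element $m\notin U$. Exchanging $m$ for $n$ then increases the weight. ∎

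### B. Wasted Service and Reflected Sums

Let $\kappa(t)$ be a bounded stationary process that is at least the number of packets served in slot $t$. The *waste* $w(t)\ge0$ is $\kappa(t)$ minus that number.

**Lemma 2.** If $Q^\pi<\infty$, then

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E[w(t)]\le E[\kappa(1)]-N\lambda .$$

*Proof.* We have $E\|X(T)\|=\sum_{t\le T}\big(N\lambda-E[\kappa(t)]+E[w(t)]\big)$. Finiteness of $Q^\pi$ forces $\liminf_T E\|X(T)\|/T=0$. ∎

For a real sequence $z$, define

$$\mathcal Lz(t)=\max_{0\le t'\le t}\ \sum_{u=t'+1}^t z(u).$$

The map $\mathcal L$ is monotone, subadditive and positively homogeneous. It satisfies $\mathcal Lz(t)=(\mathcal Lz(t-1)+z(t))^+$. Induction on $t$ gives

$$X_n(t)\le 1+\mathcal L(A_n-S_n)(t). \tag{1}$$

Divide time into *frames* $F_j=\{j\tau+1,\dots,(j+1)\tau\}$. We say that a random sequence is *$\tau$-mixing* if

$$|\mathrm{Cov}(f,g)|\le e^{-u/\tau}\|f\|_2\|g\|_2$$

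whenever $u\ge1$, $f$ depends on the sequence up to some slot $t$, and $g$ depends on it from slot $t+u$ onward.

An i.i.d. sequence is $\tau$-mixing. So is a family of independent two-state links. Indeed, its transition operator is self-adjoint, and on functions of mean zero its eigenvalues are $(1-1/\tau)^i$ with $i\ge1$.

The next lemma is a form of Kingman's quadratic drift bound [12].

**Lemma 3.** Let $0<\gamma\le1/2$.

(a) If $M(t)$ are martingale differences with conditional variances at most $1/2$, then $\overline E[\mathcal L(M-\gamma)]\le 1/(2\gamma)$.

(b) Suppose that, for $t\in F_j$, the variable $J(t)\in[0,1]$ is determined by a $\tau$-mixing sequence in frames $j-18,\dots,j$. Suppose that the average of $E[J(t)]$ over each frame is at most $m$, where $m\le\gamma/2$. Then

$$\overline E[\mathcal L(J-\gamma)]\le 50\,\tau\,\big(m/\gamma+\sqrt m+\gamma\big).$$

*Proof.* (a) Put $Y=\mathcal L(M-\gamma)$. Then

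$$E[Y(t)^2]\le E[Y(t-1)^2]-2\gamma E[Y(t-1)]+\tfrac12+\gamma^2 .$$

Summing over $t$ gives the claim.

(b) Let $J_j$ be the average of $J$ over $F_j$. Put $Y_{-1}=0$ and $Y_j=(Y_{j-1}+J_j-\gamma)^+$. We have $|Y_i-Y_{i-1}|\le J_i+\gamma$ and $\|J_i\|_2\le\sqrt m$. Mixing and the Cauchy–Schwarz inequality give

$$\mathrm{Cov}(Y_{j-1},J_j)\le\sum_{i<j}e^{-(j-i-19)^+}(\sqrt m+\gamma)\sqrt m\le20(m+\gamma\sqrt m).$$

Since $2(\gamma-m)\ge\gamma$, it follows that

$$E[Y_j^2]\le E[Y_{j-1}^2]-\gamma E[Y_{j-1}]+41m+40\gamma\sqrt m+\gamma^2 .$$

Hence the long-run average of $E[Y_j]$ is at most $41m/\gamma+40\sqrt m+\gamma$.

Finally, split an interval ending at $t\in F_j$ into whole frames and at most two partial frames. This gives $\mathcal L(J-\gamma)(t)\le\tau(J_j+Y_{j-1}+\gamma)$, and the bound follows. ∎

## IV. Suboptimality of MWM with Two-State Links

Throughout this section, $N$ is a sufficiently large multiple of three, and

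$$K=\frac{2N}3,\qquad d=100\ln N,\qquad p=\frac dN,\qquad \tau\ge N^{101}. \tag{2}$$

Let $\omega=Np(1-p)^{N-1}$ be the probability that a given server has exactly one neighbor. Thus $\omega=(1+o(1))\,dN^{-100}$. Set

$$\varepsilon=\frac{\omega}{100},\qquad \lambda=\frac23-\varepsilon,\qquad R=\lfloor\tau/d\rfloor . \tag{3}$$

In particular, $\varepsilon\ge N^{-100}$. We also fix the constants $h=10^5$ and $D=10^9$. All asymptotic notation refers to $N\to\infty$ and is uniform in $\tau$.

### A. Rare Events Occur One at a Time

**Definition 2.** A graph is *expanding* if the following conditions hold.

- **E1:** $|\Gamma(U)|\ge|U|$ for every set $U$ of queues with $2\le|U|\le N/10$.
- **E2:** $|\Gamma(W)|\ge2|W|$ for every set $W$ of servers with $2\le|W|\le N/10$.
- **E3:** Any set of more than $N/10$ queues has a link to any set of more than $N/10$ servers.

These conditions deliberately say nothing about single vertices.

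**Definition 3.** A vertex is *weak* in a slot if it is an isolated queue or a server of degree at most $D$. An interval of slots is *clean* if

1. all its graphs are expanding;
2. at most one vertex is ever weak during it;
3. any two of its slots that have a weak vertex are at most $3\tau$ apart.

**Lemma 4.** A fixed interval of at most $2N\tau$ slots fails to be clean with probability at most $N^{-105}$.

*Proof.* Condition on the resampling times. The links remain independent, and each $G(t)$ still has i.i.d. Bernoulli($p$) links. The interval splits into $\nu$ runs on which the graph is constant, where $E[\nu]\le2N^3$ and $E[\nu^2]=O(N^6)$.

By a union bound, a single graph fails to be expanding with probability at most

$$\sum_{i\ge2}\big(N^2e^{-17d/30}\big)^i+\sum_{i\ge2}\big(N^3e^{-4d/5}\big)^i+4^Ne^{-dN/100}\le N^{-109}.$$

The three terms correspond to E1, E2 and E3. Hence condition 1 fails with probability at most $2N^{-106}$.

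Among $m\le N$ specified links, at most $D$ are ON with probability at most

$$(D+1)d^D(1-p)^{m-D}=N^{o(1)}e^{-pm}.$$

This is at most $N^{-66}$ for $m\ge K-1$, and at most $N^{-53}$ for $m\ge0.8K$.

Two distinct vertices share at most one link, and their remaining links are independent. A union bound over pairs of vertices and pairs of runs shows that condition 2 fails with probability $O(N^2\cdot N^6\cdot N^{-132})$.

It remains to consider one vertex that is weak in two slots more than $3\tau$ apart. Two consecutive whole frames lie between these slots. A link is resampled during two given frames with probability at least $1-e^{-2}>0.86$. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(N)}$, every vertex has at least 80% of its links resampled during every two consecutive frames of the interval. The resampled values are independent of the earlier graph. This case therefore has probability $O(N\cdot N^6\cdot N^{-66-53})+e^{-\Omega(N)}$. ∎

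### B. MWM Needs a Reserve in Every Queue

**Lemma 5.** Every MWM policy satisfies $Q^{\rm MWM}>NR/2000$.

*Proof.* Measure waste against $\kappa(t)=K$. Fix $t_0\ge0$ and consider the block $(t_0,t_0+2N\tau]$. Place $\lfloor N\tau/R\rfloor$ disjoint intervals of $R$ slots in its second half.

Let $Z$ count the pairs $(k,I)$, where $I$ is one of these intervals, such that server $k$ has one and the same sole neighbor throughout $I$. The total number of pairs is $Z_{\max}=K\lfloor N\tau/R\rfloor$. Each pair is counted with probability at least

$$\omega(1-1/\tau)^R(1-p/\tau)^{NR}\ge\omega/3 .$$

Define two events:

- $\mathcal S$: the initial occupancy satisfies $\|X(t_0)\|\le NR/1000$.
- $\mathcal A$: in every subinterval of the block, each queue receives at most $2l/3+R/1000$ packets, where $l$ is the length of the subinterval.

Kolmogorov's inequality gives $\Pr(\mathcal A^c)=O(N^2\tau/R^2)=o(1)$.

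We claim that if $\mathcal S$ and $\mathcal A$ occur and the block is clean, then the waste in the block is at least $ZR/5$.

Assume $Z\ge1$. The only vertex that is ever weak is then a server, so no queue is isolated during the block. Moreover, the counted intervals are disjoint and lie within $3\tau+1$ consecutive slots. Thus $ZR/5\le\tau\le NR/1000$, and we may assume that the waste in the block is at most $NR/1000$.

The occupancy now stays at most $3NR/1000$ throughout the block. So at most $N/10$ queues are longer than $0.03R$ at any time. By E1 and Hall's theorem, these queues can be covered by a matching. By Lemma 1, they are all served.

Fix a queue $n$ and a time $t\ge t_0+N\tau$ in the block. If $X_n$ exceeded $0.03R$ throughout $[t_0,t]$, we would have

$$X_n(t)\le NR/1000+R/1000-N\tau/3<0,$$

which is impossible. After the last time at which $X_n\le0.03R$, the queue gains at most one packet in the next slot, and it is served in every later slot up to $t$. Therefore

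$$X_n(t)\le0.03R+1+R/1000\le R/10 .$$

For a counted pair $(k,I)$, server $k$ can serve only one queue during $I$. It thus serves at most $R/10+2R/3+R/1000<4R/5$ packets, and wastes at least $R/5$ slots. This proves the claim.

With probability $1-o(1)$, every link is resampled in the first half of the block. Given this, the links in the second half are stationary and independent of the history up to $t_0$. The event $\mathcal A$ is independent of that history and of the links. By Lemma 4, the expected waste in the block is therefore at least

$$\frac R5\,Z_{\max}\Big((1-o(1))\,\frac\omega3\,\Pr(\mathcal S)-N^{-105}\Big).$$

Dividing by the block length $2N\tau$ gives $N\omega\big(\Pr(\mathcal S)/45-o(1)\big)$.

Suppose now that $Q^{\rm MWM}\le NR/2000$. By Markov's inequality, the average of $\Pr(\mathcal S)$ over $t_0$ has lower limit at least $1/2$. Each slot belongs to at most $2N\tau$ blocks, so averaging over $t_0$ yields

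$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}E[w(t)]\ge N\omega\Big(\frac1{90}-o(1)\Big).$$

Lemma 2 bounds the left side by $K-N\lambda=N\omega/100$. This is a contradiction. ∎

### C. A Policy with a Movable Reserve

We specify the policy by its service probabilities. The next lemma gives conditions under which they can be realized. Write $s(U)=\sum_{n\in U}s_n$.

**Lemma 6.** Let the graph be expanding. Let $s_n=0$ for isolated queues and $s_n\in[1/2,1]$ for all other queues. Suppose that either

(a) $\|s\|=K-1$, or

(b) $\|s\|=K$ and $s(\Gamma(k))\ge1$ for every server $k$.

Then some random matching covers each queue $n$ with probability $s_n$.

*Proof.* By the max-flow min-cut theorem and the integrality of the bipartite matching polytope [11], it suffices to show that $s(U)\le|\Gamma(U)|$ for every set $U$ of non-isolated queues. For $|U|\le N/10$, this follows from E1 and $s_n\le1$.

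Otherwise, let $W$ be the set of servers outside $\Gamma(U)$. By E3 we have $|W|\le N/10$. Since $U$ and $\Gamma(W)$ are disjoint,

$$s(U)\le\|s\|-s(\Gamma(W)).$$

We need the right side to be at most $K-|W|$. This is immediate for $|W|=0$. It follows from (a) or (b) for $|W|=1$, and from E2 for $|W|\ge2$. ∎

Fix two disjoint sets $B_1$ and $B_2$ of $D$ queues each. We call their members *bank queues*. They will hold the reserve. The policy $\pi^\ast$ is defined in four steps.

**Step 1: local adjustment.** The vector $a(t)\in\mathbb R^N$ records service withheld from the queues, relative to the rate $2/3$. It is zero unless exactly one vertex is weak in slot $t$. In that case, its nonzero entries are as follows.

- If the weak vertex is a queue $n$, then $a_n(t)=2/3$.
- If the weak vertex is a server $k$, then each non-bank neighbor $n$ of $k$ *saves*, meaning $a_n(t)=1/9$. There is one exception. If $n$ is the only neighbor of $k$, and the sum of $a_n$ over the earlier slots of the current frame is at least $1/3$, then $n$ *spends*, meaning $a_n(t)=-1/3$.

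**Step 2: compensation.** Let $B(t)=B_2$ if a queue of $B_1$ is weak in slot $t$, and $B(t)=B_1$ otherwise. Put

$$v(t)=a(t)-\frac{\sum_n a_n(t)}{D}\,\mathbf 1_{B(t)} .$$

The entries of $v(t)$ sum to zero and are at most $2/3$ in absolute value.

**Step 3: repayment.** Let $V_j=\sum_{t\in F_j}v(t)$ for $j\ge0$, and $V_j=0$ for $j<0$. For $t\in F_j$, put

$$r(t)=\frac1{15\tau}\sum_{i=j-18}^{j-4}V_i .$$

Thus the adjustment made in a frame is undone evenly over fifteen later frames.

**Step 4: service.** Call a slot $t\in F_j$ *clean* if the interval from the first slot of $F_{j-18}$ to $t$ is clean. Let $\ell(t)=1$ if slot $t$ is clean, some server has degree at most one, and no queue spends. Otherwise let $\ell(t)=0$. Put

$$s(t)=\Big(\frac23-\frac{\ell(t)}N\Big)\mathbf 1-v(t)+r(t). \tag{4}$$

In a clean slot, $\pi^\ast$ draws a random matching with service probabilities $s(t)$. In any other slot it serves no queue.

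The policy uses only the present and past links.

**Lemma 7.** In every clean slot, $s(t)$ satisfies the hypotheses of Lemma 6.

*Proof.* Suppose first that no vertex is weak in slot $t$. Then $v(t)=0$ and $\ell(t)=0$. At most $3\tau+1$ slots contribute to $r(t)$, so

$$|r_n(t)|\le\frac{(3\tau+1)(2/3)}{15\tau}\le\frac16 .$$

All rates lie in $[1/2,5/6]$, and (b) holds.

Suppose next that some vertex is weak in slot $t\in F_j$. Frames $j-18,\dots,j-4$ lie more than $3\tau$ slots before $t$. They therefore contain no weak vertex, and $r(t)=0$.

If the weak vertex is a queue, its rate is $0$. Every other rate is $2/3$ or $2/3+2/(3D)$, and (b) holds.

If the weak vertex is a server $k$, consider the rates before $\ell(t)/N$ is subtracted. A saving queue has rate $5/9$, and a spending queue has rate $1$. All other rates lie in $[2/3-1/(3D),\,7/9]$. If $\ell(t)=0$, then $k$ has two neighbors or a spending neighbor, so (b) holds. If $\ell(t)=1$, all rates remain at least $1/2$, and (a) holds. ∎

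The next lemma shows that the warning almost always comes early enough.

**Lemma 8.** The average of $E[\ell(t)]$ over each frame is at most $N\varepsilon/6$.

*Proof.* Note that $N\varepsilon/6=K\omega/400$. A server of degree zero is present with probability at most $K(1-p)^N=o(K\omega)$. The first $hR$ slots of a frame make up a fraction at most $h/d=o(1)$ of it. They therefore contribute $o(K\omega)$ to the average.

Fix a later slot $t$ of the frame and a server $k$. Condition on $k$ having exactly one neighbor $n$ in slot $t$. The link chains are reversible, so we may run them backward from $t$. Let $H$ be the number of slots, among the $\tau$ preceding $t$, in which $k$ has no neighbor other than $n$. Consider four exceptional events.

1. Queue $n$ is a bank queue. This has probability $2D/N$.
2. Link $(n,k)$ is OFF in one of the $hR$ preceding slots. This has probability at most $hR/\tau\le h/d$.
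3. At least $D$ other links of $k$ are ON at some time in those $hR$ slots. The expected number of such links is at most $N\cdot hR\cdot p/\tau\le h$. So this event has probability at most $h/D$.
4. $H>hR/5$.

To bound the last event, use

$$E[H]\le\sum_{u=1}^{\tau}\Big(1-p\big(1-(1-1/\tau)^u\big)\Big)^{N-1}\le\sum_{u\ge1}e^{-du/(2\tau)}\le3R .$$

By Markov's inequality, event 4 has probability at most $15/h$.

Suppose that none of the four events occurs and that slot $t$ is clean. Then $k$ is the only vertex that has been weak in the current frame. Queue $n$ saved or spent in each of the $hR$ preceding slots, and it has spent at most $H$ times in the frame. The sum of $a_n$ over the earlier slots of the frame is therefore at least

$$\frac{hR-H}9-\frac H3\ge\frac{hR}{45}\ge\frac13 .$$

So $n$ spends in slot $t$, and $\ell(t)=0$.

Summing over $k$, the frame average is at most $K\omega\,\big(h/D+15/h+o(1)\big)$. This is less than $K\omega/400$. ∎

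**Lemma 9.** There is an absolute constant $C$ such that $Q^{\pi^\ast}\le C\tau$.

*Proof.* Define the *planned backlog*

$$P(t)=\sum_{u=1}^t\big(v(u)-r(u)\big).$$

For $t\in F_j$, it equals the sum of $v$ over the slots of $F_j$ up to $t$, plus a combination of $V_{j-18},\dots,V_{j-1}$ with coefficients in $[0,1]$. Hence $|P_n(t)|\le13\tau$ for every queue. For each bank queue this gives

$$\mathcal L(v_n-r_n)(t)\le26\tau . \tag{5}$$

For a non-bank queue we have $v_n=a_n$. By the spending rule, every sum of $a_n$ from the start of a frame is nonnegative. Thus $P_n\ge0$ at all times, and $\mathcal L(v_n-r_n)(t)\le P_n(t)$. A given slot has a weak vertex with probability at most $2N\cdot N^{-66}$. Therefore

$$E[\mathcal L(v_n-r_n)(t)]\le19\tau\cdot2N^{-65}\le\tau/N . \tag{6}$$

Let $J(t)$ indicate that slot $t$ is not clean. The actual service probability is $\hat s_n(t)=s_n(t)(1-J(t))$. Put

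$$M_n=(A_n-\lambda)+(\hat s_n-S_n).$$

Given the entire link process, the $M_n(t)$ are martingale differences with conditional variances at most $1/2$. Since $s_n(t)\le2$ in every slot, (4) gives

$$A_n-S_n\le(v_n-r_n)+\Big(M_n-\frac\varepsilon3\Big)+\frac1N\Big(\ell-\frac{N\varepsilon}3\Big)+2\Big(J-\frac\varepsilon6\Big).$$

Apply (1) and the subadditivity of $\mathcal L$. For $t\in F_j$, both $\ell(t)$ and $J(t)$ are determined by the links in frames $j-18,\dots,j$. The four terms contribute to $Q^{\pi^\ast}$ as follows.

- By (5) and (6), the first contributes at most $52D\tau+\tau$ over all queues.
- By Lemma 3(a), the second contributes at most $3/(2\varepsilon)$ per queue.
- By Lemma 8 and Lemma 3(b) with $\gamma=N\varepsilon/3$, the third contributes $O(\tau/N)$ per queue.
- By Lemma 4 and Lemma 3(b) with $m=N^{-105}$ and $\gamma=\varepsilon/6$, the fourth contributes $O(\tau/N)$ per queue.

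Since $N+N/\varepsilon=O(\tau)$, the total is $O(\tau)$. ∎

We can now state the main result.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $N$ be a sufficiently large multiple of three. Consider the system with independent two-state links and parameters (2) and (3). The causal policy $\pi^\ast$ has finite average occupancy, and every MWM policy satisfies

$$Q^{\rm MWM}\ge c\,\frac N{\ln N}\,Q^{\pi^\ast}.$$

*Proof.* Lemma 5 gives $Q^{\rm MWM}\ge N\tau/(4\cdot10^5\ln N)$. Lemma 9 gives $Q^{\pi^\ast}\le C\tau$. ∎

With the same $N$, $K$, $p$ and $\lambda$, but with $\tau=1$, MWM is exactly optimal by [1]. The gap is thus due entirely to the memory of the links.

The proof uses MWM only through Lemma 1. The theorem therefore also holds when the weights $X_n$ are replaced by $g(X_n)$, for any nonnegative, strictly increasing function $g$.

## V. Suboptimality of LCQ with Finite-State Links

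Let $N=2$ and $K=1$. Fix a small $\delta>0$ and a large integer $L$.

Each link receives a *trigger* in each slot with probability $\delta/L$, independently across links and slots. The *age* of a link is the time since its latest trigger, and equals zero in the slot of the trigger. Given the triggers, the link values are independent, and a link is ON with probability

- $1/4$ if its age is less than $8L$ (the *poor* phase);
- $1$ if its age is in $[8L,9L)$ (the *good* phase);
- $1/3$ otherwise.

The age truncated at $9L$, together with the ON/OFF value, is a stationary finite-state Markov chain. In this section we assume that the scheduler observes the state of this chain. Set $\varepsilon=\delta/50$ and $\lambda=5/18-\varepsilon$.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every sufficiently small $\delta$ and all $L\ge L_0(\delta)$, every LCQ policy in this system satisfies $Q^{\rm LCQ}\ge L/200$, while some causal policy $\pi$ satisfies $Q^\pi\le C\delta L$. In particular, the ratio of their delays is unbounded as $\delta\to0$.

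*Proof of the lower bound.* A link is ON with probability

$$\frac13-\frac{8\delta}{12}+\frac{2\delta}3+O(\delta^2)=\frac13+O(\delta^2).$$

Let $\kappa(t)$ indicate that some link is ON. Then

$$E[\kappa(t)]-2\lambda=\delta/25+O(\delta^2). \tag{7}$$

Call $t_0$ a *start* if the following hold:

- $\|X(t_0)\|\le L/100$, and no trigger occurs in $(t_0-9L,t_0]$;
- exactly one trigger occurs in $(t_0,t_0+9L]$, and it occurs in slot $t_0+1$;
- on every subinterval of $(t_0,t_0+9L]$, the number of arrivals to each queue and the number of slots with any given set of link patterns are within $y=L/1000$ of their means given the triggers.

Given the first two conditions, the third has probability $1-o(1)$ as $L\to\infty$, by Kolmogorov's inequality.

We show that each start is followed by waste at least $L/10$ within $9L$ slots. Say that link 1 is triggered. Let $w_1$ and $w_2$ be the waste in its poor and good phases.

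In the poor phase, some link is ON with probability $1/2$. At the end of this phase,

$$X_1+X_2\le L/100+4L/9+3y+w_1 .$$

While $X_1>X_2$, LCQ serves queue 1 whenever link 1 is ON. It serves queue 2 only when link 1 is OFF and link 2 is ON. Both events have probability $1/4$. Consider the last time at which $X_1\le X_2$, or $t_0$ if there is none. This shows that, at the end of the poor phase,

$$X_1-X_2\le L/100+4y+2 .$$

Adding the two bounds gives $X_1\le2L/9+L/60+w_1/2$.

In the good phase, at least $2L/3-y$ slots have link 1 as their only ON link. Queue 1 receives at most $5L/18+y$ new packets. Hence

$$w_2\ge\frac{2L}3-\frac{5L}{18}-\frac{2L}9-\frac L{60}-2y-\frac{w_1}2,$$

and so $w_1+w_2\ge L/10$.

The intervals that follow distinct starts are disjoint. Suppose that $Q^{\rm LCQ}<L/200$. By Markov's inequality, the long-run average probability of a start is at least

$$\Big(\frac12-18\delta\Big)\frac{2\delta}L(1-18\delta)(1-o(1)).$$

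For small $\delta$ and large $L$, the average waste then exceeds $\delta/12$. This contradicts (7) and Lemma 2.

*Proof of the upper bound.* Call a slot *quiet* if the last $18L$ slots, including the current one, contain at most one trigger in total. Let $J(t)$ indicate that slot $t$ is not quiet. Then $E[J(t)]=O(\delta^2)$.

The policy $\pi$ serves no queue in a slot that is not quiet. In a quiet slot with exactly one ON link, it uses that link. In a quiet slot with both links ON, it chooses

- a uniformly random queue, if neither link is poor or good;
- the queue of the poor link with probability $3/4$, if one link is poor;
- the queue of the other link, if one link is good.

Given the triggers, the service probabilities in these three cases are

$$\Big(\frac5{18},\frac5{18}\Big),\qquad\Big(\frac5{18}-\frac7{144},\ \frac5{18}-\frac1{144}\Big),\qquad\Big(\frac5{18}+\frac7{18},\ \frac5{18}+\frac1{18}\Big),$$

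with the triggered link listed first. The shortfall over $8L$ poor slots exactly equals the excess over $L$ good slots.

Call a trigger *leading* if no other trigger lies in the $9L$ slots ending with it. After each leading trigger, let a planned backlog $P(t)$ rise by $(7/144,1/144)$ per slot for $8L$ slots. Then let it fall by $(7/18,1/18)$ per slot for $L$ slots. These episodes are disjoint, and we set $P=0$ outside them. Thus $P_n\ge0$ and $E[P_n(t)]\le18\delta L$.

Let $\hat s_n(t)$ be the service probability given the triggers. In a quiet slot, any trigger in the last $9L$ slots is leading. Hence, in every slot,

$$\frac5{18}-\hat s_n(t)\le P_n(t)-P_n(t-1)+J(t).$$

Define $M_n$ as in Lemma 9. Given the triggers, it is again a sequence of martingale differences with conditional variances at most $1/2$. By (1),

$$X_n(t)\le1+P_n(t)+\mathcal L(M_n-\varepsilon/2)(t)+\mathcal L(J-\varepsilon/2)(t).$$

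Apply Lemma 3 to the i.i.d. trigger sequence, with frames of length $L$, $m=O(\delta^2)$ and $\gamma=\varepsilon/2$. This gives $Q^\pi=O(\delta L+1/\delta)$, which is $O(\delta L)$ for $L\ge\delta^{-2}$. ∎

## VI. Conclusions

The delay optimality of MWM in symmetric parallel queues depends essentially on the links being independent over time. With independent, identical two-state links, MWM can lose a factor of order $N/\log N$. With larger observed link chains, it can lose an arbitrarily large factor for two queues and one server. In both examples, leveling the queues forces MWM to hold a permanent reserve in every queue, although the link states show where a reserve will be needed.

Both examples use slowly varying links and loads close to capacity, and we have not optimized the constants or exponents. We have not proved an upper bound on the ratio for two-state links. Whether $N/\log N$ is close to the worst case for them remains open.
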